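# Correcting Noisy Causal Labels by Transitivity: Statistical and Computational Limits on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** When cause-effect labels are collected for all ordered pairs of $d$ variables, the true labels form the ancestor relation of a directed acyclic graph, and so they constrain one another. We study how far these constraints can repair mislabeling without validation data. We assume that in-degrees and out-degrees are bounded, that each pair is labeled once, and that errors are independent, with two unknown class-conditional probabilities whose sum is bounded below one. The minimax number of wrong labels after correction is of order $d\log d$. We give a randomized polynomial-time procedure that leaves at most $d^{3/2+o(1)}$ wrong labels in expectation on every such graph, even if $\sqrt d$ further variables are hidden. Under the planted clique hypothesis, no polynomial-time procedure has a smaller exponent. If up to $d$ variables are hidden, the minimax order is unchanged, but under a standard pseudorandomness hypothesis no polynomial-time procedure attains $O(d^{2-\epsilon})$ for any $\epsilon>0$. The lower bounds assume a positive false-positive probability and concern procedures that see only the labels.

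**Key words:** causation learning, computational lower bound, directed acyclic graph, label noise, minimax rate.

## 1. Introduction

Lopez-Paz et al. (2015) proposed learning cause-effect relationships from examples, where an example is a pair of variables with a label stating whether the first causes the second. Such labels come from experts, databases or algorithms, and some are wrong.

Hu and Yi (in press) studied this difficulty. They bounded the damage done by ignoring label errors and proposed corrected surrogate losses, one of which has the form used by Natarajan et al. (2013). Their correction requires known misclassification probabilities, may give a nonconvex criterion, and treats the pairs as unrelated. Yet they motivate the problem by forming all pairs from one collection of variables. They close by asking how to handle unknown probabilities, and by suggesting that the variables be pooled in a directed acyclic graph (DAG).

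These two questions are connected. A cause of a cause is itself a cause, so pooled labels are redundant, and the redundancy may replace validation data. We ask how many label errors it can remove, and at what computational cost.

For a single chain of variables this is essentially noisy sorting without resampling, which is well understood (Braverman and Mossel 2008; Mao, Weed and Rigollet 2018). Partial orders and causal graphs have been reconstructed from exact comparisons (Daskalakis et al. 2011) and from path queries whose accuracy can be raised by further sampling (Bello and Honorio 2018). Jahn and Janzing (2026) use acyclicity and transitivity to assess whether bivariate causal statements are mutually compatible. We know of no earlier polynomial-time guarantee, even of consistency, for general bounded-degree DAGs with one noisy label per pair.

For bounded-degree graphs and independent class-conditional errors, we (1) find the minimax number of remaining errors, (2) give a polynomial-time procedure that estimates the misclassification probabilities and corrects the labels, (3) show that its exponent is optimal under the planted clique hypothesis, and (4) show that many hidden variables rule out any polynomial gain, under a cryptographic hypothesis. The raw labels contain order $d^2$ errors. The best worst-case exponents of $d$ after correction are as follows.

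| Hidden variables | Unrestricted computation | Polynomial time |
|---|---|---|
| at most $\sqrt d$ | $1$ | $3/2$ (lower bound under planted clique) |
| at most $d$ | $1$ | $2$ (lower bound under pseudorandom functions) |

The main contributions are (2) and (4). Results (1) and (3) use standard arguments for planted partitions.

Section 2 sets out the framework, and Section 3 gives the minimax rate. Section 4 presents the procedure, and Section 5 shows that its exponent is optimal. Section 6 treats hidden variables, and Section 7 discusses limitations. All proofs not given in the text are in the supplementary material after the references.

## 2. Learning Framework

### 2.1 Notation and Data Format

The labeled variables are indexed by $[d]=\{1,\dots,d\}$. They are vertices of an unknown DAG $G$, which may have up to $h$ further vertices, called *hidden*. For $x,z\in[d]$, let $T(x,z)=1$ if $G$ has a directed path of positive length from $x$ to $z$, and let $T(x,z)=0$ otherwise. In particular, $T(x,x)=0$. The true label of the pair is $l_{xz}=2T(x,z)-1$, so a cause may be direct or indirect. Write

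$$A(z)=\{x\in[d]:T(x,z)=1\}$$

for the labeled ancestors of $z$.

For each of the $n=d(d-1)$ ordered pairs we observe one label $l^*_{xz}\in\{-1,1\}$, and we put $Y(x,z)=(1+l^*_{xz})/2$. In the notation of Hu and Yi (in press), $p_a^*=\mathbb P(l^*=a\mid l=a)$. Let

$$u=p_1^*,\qquad v=1-p_{-1}^*,\qquad \kappa=u-v.$$

We assume the following conditions throughout.

**(R1).** Every vertex of $G$ has at most $\Delta$ parents and at most $\Delta$ children, where $\Delta\ge2$ is fixed. Also $0\le h\le d$.

**(R2).** The $Y(x,z)$ are independent Bernoulli variables with means $v+\kappa T(x,z)$, where $\kappa\ge\kappa_0$ for a fixed $\kappa_0>0$.

Condition (R1) limits direct effects only. A positive fraction of all pairs can still be causal, and $T$ need not be close to a low-rank matrix.

For example, take vertices $(i,y,s)\in\{0,\dots,j\}\times\{0,1\}^j\times\{0,1\}$. Join $(i-1,y,s)$ to $(i,y',s+y_iy_i' \bmod 2)$ whenever $y'$ agrees with $y$ outside coordinate $i$. In-degrees and out-degrees are at most two, and $(0,x,0)$ reaches $(j,z,1)$ exactly when $\sum_i x_iz_i$ is odd. Thus $2T-1$ contains a Hadamard matrix of order $2^j\asymp d/\log d$. Any approximation of rank $o(d/\log d)$ therefore has squared error at least of order $d^2/\log^2d$. The usual route through low-rank approximation (Chatterjee 2015) does not give a polynomial rate here.

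### 2.2 Risk and Computation

Let $\mathcal G(d,h)$ denote the graphs satisfying (R1). A *procedure* maps $Y$, possibly with added randomness, to corrected labels $\hat T$. Its loss $H(\hat T,T)$ is the number of ordered pairs on which $\hat T$ and $T$ differ. Its worst-case risk is

$$r_{d,h}(\hat T)=\max_{G\in\mathcal G(d,h)}\mathbb E\{H(\hat T,T)\}. \tag{2.1}$$

Our procedures use $d$, $h$, $\Delta$ and $\kappa_0$, but not $u$ or $v$. Our lower bounds hold even when $u$ and $v$ are known. Polynomial time means time polynomial in $d$ for fixed $\Delta$ and $\kappa_0$. The letter $C$ denotes constants depending only on $\Delta$ and $\kappa_0$.

## 3. Label Correction Theory

We first place no limit on computation.

**Theorem 1.** *Assume (R1) and (R2).*

*(a). Some procedure that does not use $u$ or $v$ satisfies $r_{d,h}(\hat T)\le Cd\log d$ for all $d\ge2$.*

*(b). Fix $0<v<u\le1$. There is $c>0$, depending only on $u$ and $v$, such that for all large $d$ every procedure satisfies $r_{d,h}(\hat T)\ge cd\log d$.*

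Section S1 contains the proof. Transitivity can thus reduce the fraction of wrong labels from a constant to order $(\log d)/d$, and hidden variables do not change this order. The procedure in (a) searches over all graphs, so it does not show what can be computed.

## 4. Correcting Mislabeling in Polynomial Time

### 4.1 The Procedure

Suppose that a long path leads from $x$ to $z$. Each of its first $m$ vertices causes each of its last $m$ vertices, which gives an $m\times m$ block of positive labels. If $x$ does not cause $z$, then no descendant of $x$ causes any ancestor of $z$, and all such blocks are negative.

There are about $\Delta^{2m}$ candidate blocks, and each holds $m^2$ labels. The evidence therefore outgrows the number of candidates at every fixed noise level. A test along a single path lacks this property, because its evidence is only linear in $m$; compare Arias-Castro et al. (2008).

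The obstacle is that the graph is unknown and cannot in general be recovered. We replace it by trees that have nearly the same logical properties, although their edges may be wrong. Put

$$\gamma=\kappa_0/2,\qquad m=\lceil20\sqrt{\log d}/\kappa_0\rceil,\qquad K=\Delta^{m+1},$$

$$\xi=(\Delta+2)\sqrt{2(\Delta+4)d\log d},\qquad \tau=27\cdot2^{\Delta+3}\Delta(\Delta+1)\gamma^{-\Delta-2}\xi .$$

If $\Delta h\ge d$, return $\hat T\equiv0$. Otherwise proceed as follows.

**Step 1: split the information.** Flip each entry of $Y$ independently with probability $1/4$, and call the result $Y'$. Its entries have means $v'+\kappa'T(x,z)$, where $v'=1/4+v/2$ and $\kappa'=\kappa/2\ge\gamma$. Steps 2–4 see only $Y'$. This device is data fission (Leiner et al. 2025).

**Step 2: estimate the misclassification probabilities.** Let $\hat v'$ be the smallest column mean of $Y'$, omitting the diagonal. For $J\subseteq[d]$ with $1\le|J|\le\Delta+1$, let

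$$M_J=\sum_{x\notin J}\ \prod_{z\in J}\{Y'(x,z)-\hat v'\}. \tag{4.2}$$

Write $M_z$ for $M_{\{z\}}$, and let $M_*$ be the $(\Delta h+1)$th largest of the $M_z$. Call $z$ *retained* if $M_z\le M_*$.

If $M_*\le8\Delta\xi$, put $\hat\kappa'=\gamma$ and return $\hat T\equiv0$. Otherwise let $\hat\kappa'$ be the projection onto $[\gamma,1]$ of

$$\max\{M_{\{p,z\}}/M_p:\ p\ne z,\ M_p\ge M_*/(2\Delta)\}. \tag{4.3}$$

In both cases, set $\hat v=2\hat v'-1/2$ and $\hat u=\hat v+2\hat\kappa'$, each projected onto $[0,1]$.

**Step 3: list substitutes for parent sets.** For $w\in[d]$ and $\Pi\subseteq[d]\setminus\{w\}$ with $|\Pi|\le\Delta$, let

$$\delta(w,\Pi)=\Big|A(w)\,\triangle\bigcup_{p\in\Pi}A(p)\Big|,$$

where $\triangle$ is the symmetric difference. Use $|S\triangle S'|=2|S\cup S'|-|S|-|S'|$ and inclusion–exclusion to write $\delta(w,\Pi)$ as a linear combination of the numbers $N_J=|\bigcap_{z\in J}A(z)|$, for nonempty $J\subseteq\Pi\cup\{w\}$. Define $\hat\delta(w,\Pi)$ by substituting $M_J/(\hat\kappa')^{|J|}$ for $N_J$.

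Call $\Pi$, which may be empty, *admissible for $w$* if all of $\Pi\cup\{w\}$ is retained and $\hat\delta(w,\Pi)\le2\tau/3$.

**Step 4: build trees that share few variables.** An *ancestor tree* for $z$ is a rooted tree of depth at most $m$ whose nodes carry variables, subject to three rules:

- The root carries $z$.
- If a node of depth less than $m$ carries $w$, its children carry, one each, the members of a set admissible for $w$.
- No variable repeats along a path from the root.

Such a tree has at most $K$ nodes.

Run $\lceil\log_2d\rceil$ rounds. In each round, color the variables independently and uniformly with $4Km$ colors, and go through the $z$ that have no tree yet. Call a variable *saturated* once it occurs in $4K^2$ trees built in this round. For each $z$, look for an ancestor tree with no saturated variable and with distinct colors along every path from the root. Keep one if it exists. Lemma S2 carries out this search by color-coding (Alon, Yuster and Zwick 1995).

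Now repeat Steps 2–4 on the transpose of $Y'$, and call the resulting trees *descendant trees*. If Step 2 stops in either run, the output is $\hat T\equiv0$. We keep $\hat u$ and $\hat v$ from the first run.

**Step 5: test blocks.** Let $g_1(\theta)=3\theta/(1+2\theta)$ and $g_0(\theta)=\theta/(3-2\theta)$, and define

$$\rho(y,w)=Y(y,w)-g_{Y'(y,w)}(\hat v).$$

A *branch* is the sequence of variables on a path from the root to depth $m$. Put $\hat T(x,z)=1$ if some branch $(y_0,\dots,y_m)$ of the descendant tree of $x$ and some branch $(w_0,\dots,w_m)$ of the ancestor tree of $z$ share no variable and satisfy

$$\frac1{(m+1)^2}\sum_{i=0}^m\sum_{j=0}^m\rho(y_i,w_j)\ge\frac{\kappa_0}6. \tag{4.4}$$

Otherwise, including when a tree is missing, put $\hat T(x,z)=0$.

### 4.2 Theoretical Guarantees

**Theorem 2.** *Assume (R1) and (R2), and let $d\ge2$. The procedure of Section 4.1 runs in polynomial time, and the following results hold.*

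*(a). Its risk satisfies*

$$r_{d,h}(\hat T)\le d\,(\sqrt d+h)\exp\big(C\sqrt{\log d}\big). \tag{4.5}$$

*(b). Suppose that $\Delta h<d$, and let $s$ be the $(\Delta h+1)$th largest of the $|A(z)|$. With probability at least $1-2d^{-3}$,*

$$|\hat v-v|\le C\sqrt{\frac{\log d}{d}}\qquad\text{and}\qquad s\,|\hat u-u|\le C\sqrt{d\log d}.$$

Section S2 contains the proof. For $h\le\sqrt d$, the expected fraction of wrong labels is at most $d^{-1/2+o(1)}$. No assumption is made on the depth, width or randomness of the graph, and the noise need not be small.

If a fixed positive fraction of the pairs is causal and $h=o(d)$, then $s$ is of order $d$. Part (b) then estimates both probabilities within order $\sqrt{(\log d)/d}$. In (4.3), the inclusion $A(p)\subseteq A(z)$ for a parent $p$ of $z$ does the work that an irreducibility assumption does in Scott, Blanchard and Handy (2013). Here the inclusion holds automatically.

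We next return to classification. Suppose that each pair has a sample with empirical kernel mean embedding $\hat\mu_{xz}$. For a surrogate $\varphi$ and a class $\mathcal F$, the empirical $\varphi$-risk under the true labels is

$$\hat R_\varphi(f)=\frac1n\sum_{x\ne z}\varphi\{-l_{xz}f(\hat\mu_{xz})\}.$$

Let $\tilde f$ minimize the same criterion with the corrected labels $2\hat T-1$ in place of the true ones.

**Corollary 1.** *Assume (R1), (R2) and $h\le\sqrt d$. If $0\le\varphi\{\pm f(\cdot)\}\le B$ for all $f\in\mathcal F$, then*

$$\mathbb E\Big\{\hat R_\varphi(\tilde f)-\inf_{f\in\mathcal F}\hat R_\varphi(f)\Big\}\le B\,d^{-1/2+o(1)}.$$

Indeed, the two criteria differ by at most $BH(\hat T,T)/n$ uniformly in $f$, so the left side is at most $2Br_{d,h}(\hat T)/n$. The samples of different pairs may be dependent. The criterion defining $\tilde f$ is convex whenever the clean-label criterion is convex for every choice of labels.

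## 5. Optimality of the Exponent

Theorems 1 and 2 leave a factor of about $\sqrt d$ between them. We explain it through the planted clique hypothesis, as used by Berthet and Rigollet (2013) for $p=1/2$ and by Hajek, Wu and Xu (2015) for general constant $p$.

**(H1) with parameter $p$.** Fix any $\alpha\in(0,1/2)$. Consider testing the Erdős–Rényi graph $G(N,p)$ against the same graph with a clique added on $\lfloor N^\alpha\rfloor$ uniformly chosen vertices. No randomized polynomial-time test has both error probabilities tending to zero.

**Theorem 3.** *Fix rational $0<v<u\le1$, and assume (H1) for some rational $p\in(0,v/u]$. For every $\epsilon>0$, no polynomial-time procedure has $r_{d,0}(\hat T)=O(d^{3/2-\epsilon})$. This remains true if $G$ is known to be a union of disjoint paths and a topological order is given.*

Section S3 contains the proof. If each label is flipped with probability $1/3$, the usual case $p=1/2$ suffices. Rationality serves only to let the reduction simulate the labels. The hard instances are planted partitions with many small groups, whose computational difficulty is familiar (Chen and Xu 2016; Luo and Gao 2024). Theorem 2 shows that, in exponent, no bounded-degree causal structure is harder than this simple one.

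## 6. Impact of Hidden Variables

The bound (4.5) becomes trivial when $h$ is of order $d$, although Theorem 1 still applies. We show that some such loss is unavoidable.

An *oblivious branching program* updates a state through a sequence of layers. Each update depends on the current state and one prescribed input bit, and the last state determines the output.

**(H2).** There are an integer $c\ge1$ and, for each $\lambda$, a random function $F:\{0,1\}^\lambda\to\{0,1\}$ with two properties. Every realization is computed by an oblivious branching program with $\lambda^c$ layers and at most $\lambda^c$ states per layer. Every randomized algorithm with oracle access and running time polynomial in $\lambda$ has advantage $o(1)$ in distinguishing $F$ from a uniformly random function.

By the theorem of Barrington (1989), pseudorandom functions computable in $\mathrm{NC}^1$ satisfy (H2). Such functions exist under the decisional Diffie–Hellman assumption, or if factoring Blum integers is hard (Naor and Reingold 2004).

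**Theorem 4.** *Fix rational $0<v<u\le1$ and $\beta\in(0,1]$, and let $h=\lfloor d^\beta\rfloor$. Assume (H2). For every $\epsilon>0$, no polynomial-time procedure has $r_{d,h}(\hat T)=O(d^{2\beta-\epsilon})$, even for $\Delta=2$.*

The proof, in Section S4, writes nearly $h^2$ pseudorandom bits into the ancestor relation of a graph with $O(h)$ edges. The other labels reveal nothing further about those bits. Obtaining hardness of learning from pseudorandom functions goes back to Valiant (1984). Forcing unique paths by strict convexity comes from Behrend (1946), and was used in sparse graphs by Hesse (2003) and by Kosowski, Uznański and Zuzic (2019). We use it to make a path read the same input on every pass of a computation.

Let $e(\beta)$ be the infimum of the $\alpha$ for which some polynomial-time procedure has risk $O(d^\alpha)$ when $h=\lfloor d^\beta\rfloor$. Theorems 2–4 give the following summary.

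**Corollary 2.** *Under the assumptions of Theorems 3 and 4,*

$$\max(3/2,\,2\beta)\le e(\beta)\le\max(3/2,\,1+\beta).$$

*In particular, $e(\beta)=3/2$ for $\beta\le1/2$, and $e(1)=2$. An exponent below $2$ is attainable in polynomial time if and only if $\beta<1$.*

## 7. Discussion

On a bounded-degree graph, pooled causal labels carry enough redundancy to correct almost all of their own errors. With few hidden variables, much of this can be done in polynomial time without knowing the error probabilities. With many hidden variables the information remains, but under (H2) it cannot be extracted efficiently at any polynomial rate in the worst case.

Labels that are missing completely at random are also covered. If each is seen with a fixed probability $\pi$, coding the missing ones as $-1$ replaces $(u,v)$ by $(\pi u,\pi v)$. Theorem 2 then also predicts the labels of unseen pairs.

Several questions remain. We do not determine $e(\beta)$ for $1/2<\beta<1$. Theorem 2 does not cover hubs of unbounded degree, dependent errors or instance-dependent errors. Its constants are large, and the degree of its running time grows with $\Delta$ and $1/\kappa_0$, so it establishes an exponent and is not yet a practical method. Finally, the lower bounds concern labels alone. Measurements from a well-specified causal model could add information.

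## References

Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. *Journal of the ACM 42*, 844–856.

Arias-Castro, E., E. J. Candès, H. Helgason, and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Annals of Statistics 36*, 1726–1757.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences 38*, 150–164.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences 32*, 331–332.

Bello, K. and J. Honorio (2018). Computationally and statistically efficient learning of causal Bayes nets using path queries. In *Advances in Neural Information Processing Systems*.

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

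Braverman, M. and E. Mossel (2008). Noisy sorting without resampling. In *ACM-SIAM Symposium on Discrete Algorithms*.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics 43*, 177–214.

Chen, Y. and J. Xu (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research 17*.

Daskalakis, C., R. M. Karp, E. Mossel, S. J. Riesenfeld, and E. Verbin (2011). Sorting and selection in posets. *SIAM Journal on Computing 40*, 597–622.

Hajek, B., Y. Wu, and J. Xu (2015). Computational lower bounds for community detection on random graphs. In *Conference on Learning Theory*.

Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. In *ACM-SIAM Symposium on Discrete Algorithms*.

Hu, P. and G. Y. Yi (in press). Addressing label noise in causation classification via kernel embeddings. *Statistica Sinica*. doi:10.5705/ss.202023.0202.

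Jahn, E. and D. Janzing (2026). Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278.

Kosowski, A., P. Uznański, and G. Zuzic (2019). Hardness of exact distance queries in sparse graphs through hub labeling. In *ACM Symposium on Principles of Distributed Computing*.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association 120*.

Lopez-Paz, D., K. Muandet, B. Schölkopf, and I. Tolstikhin (2015). Towards a learning theory of cause-effect inference. In *International Conference on Machine Learning*.

Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics 52*.

Mao, C., J. Weed, and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. In *Algorithmic Learning Theory*.

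Naor, M. and O. Reingold (2004). Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM 51*, 231–262.

Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems*.

Scott, C., G. Blanchard, and G. Handy (2013). Classification with asymmetric label noise: consistency and maximal denoising. In *Conference on Learning Theory*.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM 27*, 1134–1142.

# Supplementary Material

## S1. Proof of Theorem 1

**Part (a).** Let $\mathcal T$ be the set of matrices $T$ arising from $\mathcal G(d,h)$. Each of at most $2d$ vertices has at most $\Delta$ parents, so $\log|\mathcal T|\le2\Delta d\log(2d+1)$.

Let $\tilde v$ be the smallest column mean of $Y$. The first labeled variable in a topological order has no labeled ancestor, so the smallest expected column mean is $v$. By Hoeffding's inequality, $|\tilde v-v|\le\kappa_0/4$ except with probability at most $2d\exp\{-(d-1)\kappa_0^2/8\}$.

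Let $\hat T$ maximize $\sum_{x\ne z}T'(x,z)\{Y(x,z)-\tilde v-\kappa_0/2\}$ over $T'\in\mathcal T$. When $|\tilde v-v|\le\kappa_0/4$, the threshold $\tilde v+\kappa_0/2$ lies in $[v+\kappa_0/4,\,u-\kappa_0/4]$. Comparing the scores of $\hat T$ and $T$ then shows that $T'=\hat T$ satisfies

$$\sum_{x\ne z}\{T'(x,z)-T(x,z)\}\{Y(x,z)-\mathbb EY(x,z)\}\ge\frac{\kappa_0}4H(T',T).$$

For fixed $T'$, this inequality has probability at most $\exp\{-\kappa_0^2H(T',T)/8\}$. A union bound gives $H(\hat T,T)\le8(\log|\mathcal T|+2\log d)/\kappa_0^2$, outside a further event of probability at most $d^{-2}$. Since $H\le d^2$ always, (a) follows.

**Part (b).** Let $I$ be the Kullback–Leibler divergence of Bernoulli$(u)$ from Bernoulli$(v)$. It is finite and positive. Put $k=(\log d)/(4I)$ and $r=\lceil d/k\rceil$. Give the variables independent uniform types $t_x\in[r]$, and join the variables of each type into a path in increasing order. Then $T(x,z)=1$ exactly when $x<z$ and $t_x=t_z$.

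Fix $x$. Let $S_j$ be the set of other variables of type $j$, and let

$$\hat S_x=\{z\ne x:\hat T(\min(x,z),\max(x,z))=1\}. \tag{S.1}$$

Condition on the other types, and estimate $t_x$ by an index $\hat t$ minimizing $|\hat S_x\triangle S_j|$. If $|S_{t_x}|\ge k/2$ and $|\hat S_x\triangle S_{t_x}|<k/4$, then $\hat t=t_x$, because the $S_j$ are disjoint.

The law of $Y$ given $t_x=j$ has divergence $|S_j|I$ from the law in which $x$ is unrelated to all other variables. The conditional mutual information between $t_x$ and $Y$ is therefore at most $(d-1)I/r\le(\log d)/4$. Fano's inequality gives

$$\mathbb P(\hat t=t_x)\le\frac{(\log d)/4+\log2}{\log r}=\frac14+o(1).$$

Moreover, $|S_{t_x}|$ is binomial with mean asymptotic to $k\to\infty$, so $\mathbb P(|S_{t_x}|\ge k/2)\to1$. Hence $\mathbb E|\hat S_x\triangle S_{t_x}|\ge k/8$ for large $d$. Summing over $x$ counts each wrong label at most twice. The Bayes risk, and so the worst-case risk, is at least $dk/16$. ∎

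## S2. Proof of Theorem 2

If $\Delta h\ge d$, the loss is at most $d^2\le\Delta dh$, and (4.5) holds. Assume from now on that $\Delta h<d$. Reversing all edges preserves $\mathcal G(d,h)$, so Lemmas S1 and S2 also apply to the transposed run.

**Lemma S1.** *There is an event $\mathcal E$, determined by $Y'$ and of probability at least $1-2d^{-3}$, on which the following hold.*

*(a). $|\hat v-v|\le2\xi/(d-1)$, and $|M_J-(\kappa')^{|J|}N_J|\le\xi$ whenever $1\le|J|\le\Delta+1$.*

*(b). If $M_*\le8\Delta\xi$, then $T$ has at most $\Delta hd+(8\Delta+1)d\xi/\gamma$ ones.*

*(c). If $M_*>8\Delta\xi$, then $|\hat\kappa'-\kappa'|\le4\Delta\xi/M_*$. Every set $\Pi$ admissible for $w$ has $\delta(w,\Pi)\le\tau$. If $w$ has no hidden parent, and $w$ and its parents are retained, then its parent set is admissible.*

*Proof.* (a) Put $t=\xi/(\Delta+2)$, and let $M_J^0$ be (4.2) with $v'$ in place of $\hat v'$. It is a sum of fewer than $d$ independent terms in $[-1,1]$. Its mean is $(\kappa')^{|J|}N_J$, since no member of $J$ lies in $\bigcap_{z\in J}A(z)$.

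Let $\mathcal E$ be the event that every $M_J^0$ is within $t$ of its mean. There are at most $d^{\Delta+1}$ sets $J$, and each fails with probability at most $2\exp\{-t^2/(2d)\}=2d^{-\Delta-4}$.

Some $A(z)$ is empty, so on $\mathcal E$ the singleton sets give $|\hat v'-v'|\le t/(d-1)$. All factors in (4.2) lie in $[-1,1]$, so $|M_J-M_J^0|\le|J|t$. Both claims follow.

(b) At most $\Delta h$ variables are not retained. By (a), every retained $z$ satisfies

$$|A(z)|\le(M_*+\xi)/\gamma. \tag{S.2}$$

Summing over the columns gives (b).

(c) For any $p\ne z$ we have $N_{\{p,z\}}\le N_{\{p\}}$, with equality when $p$ is a parent of $z$. Hence (a) gives

$$M_{\{p,z\}}\le\kappa'M_p+2\xi,\qquad\text{and}\qquad M_{\{p,z\}}\ge\kappa'M_p-2\xi\ \text{ if $p$ is a parent of $z$}. \tag{S.3}$$

At most $\Delta h$ labeled variables have a hidden parent, so some $z$ with $M_z\ge M_*$ has none. For this $z$, we have $\kappa'|A(z)|\ge M_*-\xi>0$. The set $A(z)$ consists of the parents of $z$ and their labeled ancestors. Thus some parent $p$ has $|A(p)|\ge|A(z)|/\Delta-1$, and

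$$M_p\ge\frac{M_*-\xi}{\Delta}-1-\xi\ge\frac{M_*}{\Delta}-3\xi\ge\frac{M_*}{2\Delta}.$$

This pair therefore enters the maximum (4.3). By (S.3), the maximum is within $4\Delta\xi/M_*$ of $\kappa'$. Projection onto $[\gamma,1]$ does not increase the error.

If all members of $J$ are retained, (S.2) gives $N_J\le2M_*/\gamma$. Consequently,

$$\Big|\frac{M_J}{(\hat\kappa')^{|J|}}-N_J\Big|\le\gamma^{-\Delta-1}\big\{\xi+(\Delta+1)|\hat\kappa'-\kappa'|N_J\big\}\le9\Delta(\Delta+1)\gamma^{-\Delta-2}\xi .$$

The absolute coefficients in the expansion of $\delta$ sum to at most $2^{\Delta+3}$. Hence $|\hat\delta(w,\Pi)-\delta(w,\Pi)|\le\tau/3$ whenever $\Pi\cup\{w\}$ is retained. Admissibility thus implies $\delta\le\tau$. A true parent set with no hidden member has $\delta\le\Delta\le\tau/3$, which proves the last claim. ∎

**Lemma S2.** *Step 4 runs in polynomial time. Each variable occurs in at most $\Lambda=4K^2\lceil\log_2d\rceil$ ancestor trees. Given any $Y'$ in $\mathcal E$ with $M_*>8\Delta\xi$, the expected number of variables left without a tree is at most $1+4\Delta hK$.*

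*Proof.* The bound $\Lambda$ follows from the saturation rule.

For the search, consider pairs $(w,S)$, where $S$ is a set of at most $m+1$ colors containing the color of $w$. Call $(w,S)$ *feasible* if $w$ is unsaturated and one of the following holds:

- $|S|=m+1$.
- Some $\Pi$ admissible for $w$ is such that every $p\in\Pi$ has its color outside $S$, and $(p,S\cup\{\mathrm{color}(p)\})$ is feasible.

Feasibility is computed in decreasing order of $|S|$. The required tree for $z$ exists exactly when $(z,\{\mathrm{color}(z)\})$ is feasible, and it can be read from the recursion. The number of pairs is at most

$$d(4Km+1)^{m+1}=d\exp\{O(m^2)\}=d^{O(1)},$$

and each has polynomially many candidate sets $\Pi$.

For the last claim, define the *true tree* of $z$ by unfolding the labeled parents of $z$ to depth $m$. By acyclicity, no variable repeats along a path from its root. By the bound on out-degrees, each variable occurs in at most $K$ true trees.

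Call a variable *defective* if it is not retained or has a hidden parent. There are at most $2\Delta h$ defective variables. By Lemma S1(c), a true tree with no defective variable is an ancestor tree.

Let $U$ be the set of variables without a tree at the start of a round. The search for $z\in U$ succeeds unless its true tree meets one of three obstacles.

1. It contains a defective variable. This affects at most $2\Delta hK$ roots.
2. It contains a variable that becomes saturated during the round. At most $K|U|/(4K^2)$ variables do so, and they affect at most $|U|/4$ roots.
3. Two nodes on one path from the root have the same color. There are at most $Km$ such pairs of nodes, each carrying two distinct variables. This therefore has probability at most $1/4$.

The expected size of $U$ after the round is thus at most $|U|/2+2\Delta hK$. Iterating $\lceil\log_2d\rceil$ times proves the claim. ∎

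Suppose now that $x$ has a descendant tree and $z$ has an ancestor tree. For a node $\alpha$ of the first and a node $\eta$ of the second, let $\Phi(\alpha,\eta)$ be the value of $T$ at the variables they carry. Call $(x,z)$ *clean* if, for all $\alpha$ and $\eta$,

$$\Phi(\alpha,\eta)=\max_{\eta'\text{ child of }\eta}\Phi(\alpha,\eta')\quad\text{when $\eta$ has depth less than }m, \tag{S.4}$$

$$\Phi(\alpha,\eta)=\max_{\alpha'\text{ child of }\alpha}\Phi(\alpha',\eta)\quad\text{when $\alpha$ has depth less than }m. \tag{S.5}$$

An empty maximum is zero. A *block* is the array of pairs $(y_i,w_j)$ formed from one branch of each tree.

**Lemma S3.** *Suppose that $\mathcal E$ and its transposed version hold, and that neither run stops in Step 2.*

*(a). Among the pairs having both trees, at most $2dK\Lambda\tau$ are not clean.*

*(b). If $(x,z)$ is clean and $T(x,z)=0$, then $T$ vanishes on every block.*

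*(c). If $(x,z)$ is clean and $T(x,z)=1$, then $T$ equals one on an entire block whose two branches share no variable.*

*Proof.* (a) Fix $z$ and a node $\eta$ of depth less than $m$ in its tree. Let $\eta$ carry $w$, and let its children carry $\Pi$. Equation (S.4) fails only if $\alpha$ carries a member of $A(w)\triangle\bigcup_{p\in\Pi}A(p)$. This set has at most $\tau$ members, and each occurs in at most $\Lambda$ descendant trees. Summing over $\eta$ and $z$, we find that (S.4) fails for at most $dK\tau\Lambda$ pairs. The count for (S.5) is symmetric.

(b) By (S.4) and (S.5), $\Phi$ cannot increase when either argument moves away from its root. If it is zero at the two roots, it is zero everywhere.

(c) Start at the two roots, where $\Phi=1$. Use (S.5) to move the first argument to depth $m$ while keeping $\Phi=1$. Then use (S.4) to do the same with the second argument. By the monotonicity in (b), $\Phi=1$ on all pairs of nodes along the two resulting branches. These branches share no variable, because $T$ is zero on the diagonal. ∎

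**Proof of Theorem 2(a).** Steps 1–3 take polynomial time, Step 4 does so by Lemma S2, and Step 5 examines at most $d^2K^2$ blocks. By enlarging $C$, it suffices to prove (4.5) for large $d$.

The event $\mathcal E$ or its transposed version fails with probability at most $4d^{-3}$, which contributes $O(1)$ to the risk. Suppose that both hold. If either run stops in Step 2, Lemma S1(b) bounds the loss as required. Assume that neither does.

Condition on $Y'$ and on all colorings. The trees and $\hat v$ are then fixed. By Bayes' rule, the $Y(y,w)$ are conditionally independent Bernoulli variables with means

$$g_{Y'(y,w)}\{v+\kappa T(y,w)\}.$$

The derivatives of $g_0$ and $g_1$ lie in $[1/3,3]$ on $[0,1]$. For large $d$, Lemma S1(a) gives $3|\hat v-v|\le\kappa_0/12$. Hence the conditional mean of $\rho(y,w)$ is at most $\kappa_0/12$ when $T(y,w)=0$, and at least $\kappa_0/4$ when $T(y,w)=1$.

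Each block tested in (4.4) has $(m+1)^2$ distinct off-diagonal entries. By Hoeffding's inequality, its average differs from its conditional mean by $\kappa_0/12$ or more with probability at most

$$2\exp\{-\kappa_0^2(m+1)^2/72\}\le2d^{-5}.$$

By Lemma S3(b) and (c), a clean pair is therefore mislabeled with probability at most $2K^2d^{-5}$.

We now add three contributions: pairs lacking a tree, pairs that are not clean, and mislabeled clean pairs. Their expected total is at most

$$2d(1+4\Delta hK)+2dK\Lambda\tau+2K^2d^{-3}.$$

Since $K=\exp\{O(\sqrt{\log d})\}$, $\Lambda=O(K^2\log d)$ and $\tau=O(\sqrt{d\log d})$, this proves (4.5). ∎

**Proof of Theorem 2(b).** Work on $\mathcal E$. Lemma S1(a) gives the bound for $\hat v$, and also gives $\gamma s\le\kappa's\le M_*+\xi$.

If $M_*\le8\Delta\xi$, then $s\le(8\Delta+1)\xi/\gamma$, and the claim follows from $|\hat u-u|\le1$. Otherwise, Lemma S1(c) gives $s|\hat\kappa'-\kappa'|\le8\Delta\xi/\gamma$. The claim then follows from $|\hat u-u|\le|\hat v-v|+2|\hat\kappa'-\kappa'|$ and $s\le d$. ∎

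## S3. Proof of Theorem 3

Suppose that a polynomial-time procedure has risk $O(d^{3/2-\epsilon})$ on unions of disjoint paths that follow the order of $[d]$. We may assume $\epsilon<1/2$. Choose a rational $\alpha\in(1/2-\epsilon,1/2)$, and put $k=\lfloor N^\alpha\rfloor$ and $d=2N$.

Given a graph on $N$ vertices, place its vertices in $[d]$ by a uniformly random injection. Among the other $N$ variables, choose uniformly random disjoint $k$-sets $S_2,\dots,S_r$, where $r=\lfloor N/k\rfloor+1$. Draw the entries of $Y$ independently as follows.

- If $x<z$ both come from the input graph, use success probability $u$ when they are adjacent and $(v-pu)/(1-p)$ when they are not. The latter lies in $[0,1]$, since $pu\le v<u$.
- If $x<z$ lie in the same $S_j$ with $j\ge2$, use success probability $u$.
- For all other ordered pairs, use success probability $v$.

Run the procedure, and define $\hat S_x$ by (S.1). Report a clique if, for some $x$, the input vertices in $\hat S_x$ number at least $k/2$ and span a subgraph of edge density at least $(1+p)/2$.

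Under $G(N,p)$, the probability that any such vertex set exists is at most

$$\sum_{j\ge k/2}N^j\exp\Big\{-\binom j2\frac{(1-p)^2}2\Big\}\to0.$$

Under the alternative, let $S_1$ be the image of the clique. Given $(S_1,\dots,S_r)$, the matrix $Y$ follows (R2) exactly, for the graph that joins each $S_j$ into an increasing path. The tuple $(S_1,\dots,S_r)$ is uniform among tuples of disjoint $k$-sets, and the law of $Y$ does not depend on its order. By symmetry,

$$\mathbb E\sum_{x\in S_1}\big|\hat S_x\triangle(S_1\setminus\{x\})\big|\le\frac2r\,\mathbb EH(\hat T,T)=O(kN^{1/2-\epsilon}).$$

The smallest summand therefore has expectation $O(N^{1/2-\epsilon})=o(k)$. By Markov's inequality, with probability tending to one some $\hat S_x$ differs from the clique in $o(k)$ elements, and the test reports a clique. This contradicts (H1). ∎

## S4. Proof of Theorem 4

We first embed a computation in an ancestor relation. Fix an integer $k$, let $\mathbb D=\{0,\dots,L-1\}$, and let $f:\mathbb D^k\times\mathbb D^k\to\{0,1\}$.

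Say that $f$ is *$R$-scannable* if it is computed by a machine with at most $R$ states that reads the sequence $(x_1,a_1),\dots,(x_k,a_k)$ exactly $R$ times. The machine starts in a fixed state $\sigma_0$, and its transition rule may depend on the pass and the position. It accepts according to its last state.

Let $\mathbb B=\{0,\dots,(R+1)L-1\}^k$. Take a *source* for every $x\in\mathbb D^k$ and a *sink* for every $(y,q)\in\mathbb B\times\{0,\dots,RkL^2\}$. With $\|\cdot\|$ the Euclidean norm, define

$$T_f\{x,(y,q)\}=\begin{cases}1,&\|y-x\|^2<Rq,\\ f(x,a),&y=x+Ra\text{ and }q=R\|a\|^2\text{ for some }a\in\mathbb D^k,\\0,&\text{otherwise.}\end{cases} \tag{S.6}$$

In the second case $\|y-x\|^2=Rq$, so the cases are disjoint. Set $T_f=0$ on all other ordered pairs of sources and sinks.

**Lemma S4.** *If $f$ is $R$-scannable, there is a DAG whose ancestor relation on the sources and sinks is $T_f$. Its in-degrees and out-degrees are at most two, and it has $O(R^{k+3}L^{k+4})$ vertices, with a constant depending only on $k$.*

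*Proof.* We connect the sources to the sinks through two disjoint layered networks. Edges that would leave the stated ranges are omitted.

*The computing network.* Its vertices are $(j,y,q,\sigma)$, where $0\le j\le Rk$, $y\in\mathbb B$, $0\le q\le RkL^2$, and $\sigma$ is a state. Source $x$ points to $(0,x,0,\sigma_0)$.

For $j<Rk$, write $j=rk+i-1$ with $0\le r<R$ and $1\le i\le k$. The vertex $(j,y,q,\sigma)$ has one outgoing edge for each $b\in\mathbb D$ with $y_i-rb\in\mathbb D$. This edge adds $1$ to $j$, adds $b$ to $y_i$, and adds $b^2$ to $q$. It updates $\sigma$ as the machine would on reading $(y_i-rb,\,b)$ at position $i$ of pass $r+1$, where $y_i$ is the value before the addition. A vertex $(Rk,y,q,\sigma)$ points to sink $(y,q)$ if $\sigma$ is accepting.

A path from source $x$ to sink $(y,q)$ chooses vectors $b^{(1)},\dots,b^{(R)}\in\mathbb D^k$, one per pass, with

$$\sum_rb^{(r)}=y-x,\qquad\sum_r\|b^{(r)}\|^2=q.$$

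By the Cauchy–Schwarz inequality, $\|y-x\|^2\le Rq$, with equality only if all $b^{(r)}$ equal one vector $a$. When they do, coordinate $i$ equals $x_i+ra_i$ after $r$ passes, so the machine reads $(x_i,a_i)$ on every pass.

Hence this network connects no pair with $\|y-x\|^2>Rq$. Among the pairs with $\|y-x\|^2=Rq$, it connects exactly those in the second case of (S.6) with $f(x,a)=1$.

*The masking network.* Its vertices are $(i,y,e)$, where $0\le i\le k$, $y\in\mathbb B$ and $0\le e\le k(R+1)^2L^2$. Source $x$ points to $(0,x,0)$. An edge from layer $i-1$ to layer $i$ replaces $y_i$ by any value $y_i'$ and adds $(y_i'-y_i)^2$ to $e$. Vertex $(k,y,e)$ points to sink $(y,q)$ whenever $e<Rq$.

This network connects $x$ to $(y,q)$ exactly when $\|y-x\|^2<Rq$. It thus covers every pair that the computing network could connect through unequal choices $b^{(r)}$. Together, the two networks give (S.6).

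The computing network has $O(R^{k+3}L^{k+3})$ vertices and edges, and the masking network has $O(R^{k+3}L^{k+4})$. Finally, route the incoming and the outgoing edges of each vertex through two binary trees of new vertices. This preserves reachability among the old vertices, reduces all in-degrees and out-degrees to at most two, and adds a number of vertices proportional to the number of edges. ∎

**Proof of Theorem 4.** Suppose that a polynomial-time procedure has risk $O(d^{2\beta-\epsilon})$, where we may assume $\epsilon<2\beta$. Choose a constant $k$ so large that $\nu=\lceil(k+6)/\beta\rceil$ satisfies

$$(2\beta-\epsilon)\nu<2k. \tag{S.7}$$

For each $\lambda$, put $R=\lambda^c$. Let $L$ be the power of two with $R^{k+3}\le L<2R^{k+3}$, and put $d=L^\nu$. Then $d$ is polynomial in $\lambda$, and $d\ge h\ge L^{k+6}$.

Given an oracle $F:\{0,1\}^\lambda\to\{0,1\}$, let $f(x,a)$ be its value at the binary encoding of $(x,a)$, padded with zeros. The encoding fits for large $\lambda$, because $2k\log_2L=O(\log\lambda)$. Consider the following test.

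1. Query all $L^{2k}$ values of $f$.
2. Form $T_f$ by (S.6), adding isolated variables to bring the number of labeled variables to $d$.
3. Draw $Y$ with independent entries of means $v+\kappa T_f$, and run the procedure.
4. Choose $(x,a)$ uniformly, and accept if $\hat T\{x,(x+Ra,R\|a\|^2)\}=f(x,a)$.

The test runs in time polynomial in $\lambda$. Different choices of $(x,a)$ correspond to different ordered pairs.

Suppose first that $F$ is drawn as in (H2). Each layer of its branching program reads either a padding bit or a bit of one pair $(x_i,a_i)$. One pass can therefore simulate one layer, and $f$ is $R$-scannable. Lemma S4 realizes $T_f$ with $O(L^{k+5})$ vertices, which is at most $h$ for large $\lambda$. Hence $T_f$ comes from a graph in $\mathcal G(d,h)$. The test rejects with probability $O(d^{2\beta-\epsilon})/L^{2k}$, which tends to zero by (S.7).

Suppose instead that $F$ is uniformly random. Then the $f(x,a)$ are independent fair bits, and each affects only its own entry of $Y$. Any prediction of $f(x,a)$ from $Y$ is wrong with probability at least

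$$\tfrac12\{\min(u,v)+\min(1-u,1-v)\}=\tfrac12(v+1-u)>0.$$

The test therefore has an advantage bounded away from zero, which contradicts (H2). ∎
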